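\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\bbS}{\mathbb{S}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\subs}{\mathrm{subs}}

\title{Higher prices for simpler hardness proofs in subsidy design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner who wants selfish agents to reach a good outcome can pay part of
their costs, but must choose where to spend a limited budget. Balcan, Pozzi
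and Sharma \cite{BPS24} study this choice in component maintenance games and
fair cost-sharing games. Their main hardness result says that it is NP-hard,
whether the aim is to bring the Price of Anarchy down to one, to prevent
information avoidance, or to keep a system working. Their arguments classify
the equilibria of several games and then follow how subsidies change them.

We give a short proof of all these statements that needs no such
classification. We start from set cover and make each set so expensive that
no agent buys it unless the planner pays almost the whole price. A successful
subsidy scheme then names a cover. The same argument gives W[2]-hardness for
every objective. It also shows that minimizing the Price of Anarchy is hard
under a real-valued budget, which was left open in \cite{BPS24}.
\end{abstract}

\section{Introduction}

Shared systems often depend on actions whose cost falls on one agent and whose
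benefit is spread over many. Repairing a bridge or opening a bus route may be
worthwhile for a town and still be a loss for whoever pays. A subsidy can
close this gap. When funds do not reach every bridge or route, the planner has
to select a few that together serve everyone.

This looks like a covering problem, and one expects it to be hard for that
reason. The obstacle to a proof is that agents may also act without being
paid, so a small subsidy might lead to an equilibrium in which they complete
the cover themselves. In the maintenance games of \cite{BPS24}, a repair costs
an agent about as much as a system failure, and such equilibria have to be
analyzed. We remove them by raising the price of a repair. We then add users
until a cover is once more the best outcome for society.

\paragraph{Games studied.}
In a component maintenance game, each agent decides whether to repair its own
component, and everyone suffers if the system fails. In a fair cost-sharing
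game, each agent selects an action and splits its cost with the others who
select it. In both, a public inspection may resolve some uncertainty before
the agents move.

\paragraph{Summary of contributions.}
We prove the hardness result of \cite{BPS24}, which consists of their
Theorems 3.1--3.5. It is NP-hard to decide whether a given budget suffices
\begin{itemize}
\item[(a)] to make the Price of Anarchy equal to one, in either game
(Theorems \ref{thm:cmg-poa} and \ref{thm:csg-poa});
\item[(b)] to make the Value of Information non-negative for all agents, in
either game (Theorems \ref{thm:cig-voi} and \ref{thm:csg-voi});
\item[(c)] to make the system work in every equilibrium of the maintenance
game (Theorem \ref{thm:system}).
\end{itemize}
Each theorem follows in a few lines from one short lemma about the relevant
game, and the only outside fact used is the hardness of set cover. We also
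recover the refinements of (a) in \cite{BPS24}: hardness for monotone 2-CNF
systems, hardness for their second normalization of the Price of Anarchy, and
W[2]-hardness (their Theorem C.1). In (a), our budget may limit either the
number of recipients, as in \cite{BPS24}, or the amount of money. The second
version answers the question raised in their Section 3.1. The learning
guarantees of \cite{BPS24} are independent of their hardness result, and we do
not treat them.

\subsection{Related Work}

\textbf{Component maintenance games}. The model, and the observation that its
agents may prefer not to inspect, are due to Lin et al.\ \cite{LBBP21}. The
closest work to ours is \cite{BPS24}, which contains the only earlier proofs
of (a)--(c) that we know. We borrow from it the encoding of a covering problem
as a monotone CNF over broken components. The reductions there use repair
costs $1$ or $1-\epsilon$ and identify the nonzero equilibria with minimal
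covers. For the Value of Information, a further case analysis produces two
subsidized equilibria to compare. Our choice of prices makes both steps
unnecessary.

\textbf{Cost-sharing games}. Equilibria under fair sharing exist by
Rosenthal's potential argument \cite{Ros73}. The idea that cheap private
options can keep agents away from a socially better shared one is familiar
from Anshelevich et al.\ \cite{ADK08}. Buchbinder et al.\ \cite{BLNO08} study
tax-financed subsidies in the set cover game. The reductions of \cite{BPS24}
use that game with a private action for each agent and one action open to
everyone. We keep the private actions, drop the common one, and replicate the
agents. This also repairs a gap in those reductions (Remark \ref{rem:gap}).

\textbf{Payments by a central agent}. Using payments to make a desired action
dominant is a standard idea; see Monderer and Tennenholtz \cite{MT04}.
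Augustine et al.\ \cite{ACFK11} prove hardness results for subsidies in
network design. Their planner needs one efficient equilibrium, while the
objectives here constrain all equilibria.

\section{Notation, setup and a motivating example}\label{sec:setup}

We use the model of \cite{BPS24}. The agents share a belief about the
uncertain parameters, and $\cost_i(s)$ is the expected cost of agent $i$ at
the joint action, or state, $s$. The social cost is
$\cost(s)=\sum_i\cost_i(s)$, and its minimum is $\OPT$. A \emph{subsidy
scheme} $\bbS$ pays agent $i$ an amount $\subs_i(s)\ge0$, leaving a \emph{net
cost} of $\cost_i(s)-\subs_i(s)$. An \emph{equilibrium} is a state in which no
agent can lower its net cost by changing only its own action.

\begin{definition}[Price of Anarchy under subsidy]
$\PoA(\bbS)$ is the maximum of $\cost(s)/\OPT$ over the equilibria $s$ under
$\bbS$. The numerator thus counts what the agents and the planner pay
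together.
\end{definition}

\begin{definition}[Value of Information]
An inspection replaces the prior belief by a posterior. The Value of
Information is non-negative if, for every outcome of the inspection, every
prior equilibrium $s$ and every posterior equilibrium $\tilde s$, each agent's
posterior net cost at $\tilde s$ is at most its prior net cost at $s$.
\end{definition}

\emph{Component maintenance game}. Agent $i$ owns a component whose condition
is $x_i\in\{0,1\}$, where $1$ means working. The $x_i$ are independent. The
agent repairs ($s_i=1$) at cost $C_i$ or does nothing ($s_i=0$). A Boolean
formula $\phi$ tells whether the system works, and
\[
\cost_i(s)=C_is_i+\Pr[\phi(x\vee s)=0].
\]
An inspection reveals one specified $x_j$. Only repairs are subsidized. The
amount may depend on the other agents' actions, and may differ between the
prior and posterior games. A scheme is \emph{flat} if it simply offers agent
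$i$ a fixed amount $\sigma_i$ for repairing.

\emph{Fair cost-sharing game}. Each action $a$ is open to a given set of
agents. The belief is a joint distribution of the action costs, with means
$c_a$. A scheme assigns an amount $\sigma_a\ge0$ to each action. If $n_a$
agents select $a$, each has cost $c_a/n_a$ and net cost $(c_a-\sigma_a)/n_a$.
The social cost is therefore the sum of $c_a$ over the actions in use. An
inspection reveals the cost of one specified action.

\emph{Budgets}. A \emph{recipient budget} bounds the number of agents (in
cost sharing, actions) that have nonzero subsidy. A \emph{monetary budget}
bounds $\sum_i\subs_i(s)$ in every state (in cost sharing, it bounds
$\sum_a\sigma_a$).

\emph{Existence of equilibria}. For flat maintenance schemes and for all
cost-sharing schemes, a deviation changes the deviator's net cost by exactly
the change in the respective potential \cite{Ros73}
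\[
\sum_i(C_i-\sigma_i)s_i+\Pr[\phi(x\vee s)=0],
\qquad\qquad
\sum_a\sum_{r=1}^{n_a}\frac{c_a-\sigma_a}{r}.
\]
A state of minimum potential is therefore an equilibrium. Other maintenance
schemes are allowed whenever they leave an equilibrium in each game
considered, so that the objectives are defined.

\begin{example}
Five agents depend on two broken components in series, and each repair costs
$2$. Repairing both lowers the social cost from $5$ to $4$. An owner gains at
most $1$ from a repair, so it never repairs unpaid, and it always repairs if
offered $3$. The planner thus decides which components are repaired, and has
to subsidize every one of them.
\end{example}

\section{Hardness of Subsidy Design}\label{sec:hardness}

All our reductions start from the following NP-hard problem \cite{Kar72}.

\medskip
\textsc{Set-Cover}: Given sets $F_1,\dots,F_m$ with union $U\neq\emptyset$ and
an integer $1\le k\le m$, is the size $\tau$ of a smallest subfamily covering
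$U$ at most $k$?
\medskip

\noindent Fix an instance. Define a price, a monetary budget and a population
size by
\[
C=2k+2,\qquad B=k(C+1),\qquad M=3Cm.
\]
Call a scheme \emph{affordable} if it meets the recipient budget $k$
\emph{or} the monetary budget $B$. Since $C>1$ and $(k+1)(C-1)=B+1$,
\begin{equation}\label{eq:key}
\text{an affordable scheme gives $C-1$ or more to at most $k$ recipients at
once.}
\end{equation}
When $\tau\le k$, we will subsidize a smallest cover with at most $C+1$ per
set, which meets \emph{both} budgets. The two kinds of budget can therefore be
handled together. All games below can be written down in polynomial time.

\subsection{Price of Anarchy under Subsidy}

\textbf{Component maintenance game}. The decision problem is as follows.

\medskip
\textsc{CMG-PoAS}: Given a maintenance game and a recipient budget, is there a
scheme $\bbS$ within the budget with $\PoA(\bbS)=1$?\footnote{If exactly $k$
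recipients are required, give a subsidy of $1$ to $k-\tau$ of the sets outside
the cover. This changes no equilibrium in our YES instances, in either game.}
\medskip

\noindent The idea is that, at price $C$, the planner alone determines who
repairs.

\begin{lemma}\label{lem:cmg}
Let $\phi$ be monotone and let every repair cost be at least $C$. Under any
belief:
\begin{itemize}
\item[(a)] If some agents with repair cost $C$ are offered $C+1$, and nobody
else is subsidized, then the equilibrium is unique and exactly these agents
repair in it.
\item[(b)] An agent $i$ who repairs in an equilibrium receives at least
$C_i-1$. Hence, under an affordable scheme, at most $k$ agents repair in any
equilibrium.
\end{itemize}
\end{lemma}
\begin{proof}
A repair lowers the failure probability by an amount in $[0,1]$. So repairing
is strictly better than doing nothing if its price after subsidy is negative,
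and strictly worse if that price exceeds $1$. This gives (a) and the first
claim of (b). The second follows from \eqref{eq:key}.
\end{proof}

\begin{theorem}\label{thm:cmg-poa}
\textsc{CMG-PoAS} is NP-hard, and so is its version with a monetary budget.
\end{theorem}
\begin{proof}
Let $G$ be the game with $M$ agents in which every component is surely broken,
every repair costs $C$, and
\[
\phi(x)=\bigwedge_{u\in U}\ \bigvee_{i\le m:\ u\in F_i}x_i .
\]
The system works exactly when the repairs include a cover. The cheapest
working state has social cost $C\tau$, and every failing state has social cost
at least $M>C\tau$. So $\OPT=C\tau$.

If $\tau\le k$, offer $C+1$ to the agents of a smallest cover. By Lemma
\ref{lem:cmg}(a), exactly they repair, and $\PoA=1$. If $\tau>k$, then by
Lemma \ref{lem:cmg}(b) the system fails in every equilibrium of every
affordable scheme, and $\PoA>1$.
\end{proof}

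\noindent\textbf{Cost-sharing game}. Here the recipients are actions.

\medskip
\textsc{CSG-PoAS}: Given a cost-sharing game and a recipient budget, is there
a scheme $\bbS$ within the budget with $\PoA(\bbS)=1$?
\medskip

\noindent Let $H$ be the game with $M$ agents for each element $u\in U$. Each
set $F_i$ is an action of cost $C$, open to the agents of its elements. Each
agent also has a \emph{private} action, open to it alone. All private actions
have the same cost $Z$, a single fair coin with values in $\{0,1\}$. The coin
matters only in Section \ref{sec:voi}; for the Price of Anarchy it can be
replaced by its mean $1/2$.

\begin{lemma}\label{lem:csg}
In $H$, under any belief about $Z$:
\begin{itemize}
\item[(a)] If each set of a cover receives $C$, and nothing else is
subsidized, then every agent has net cost $0$ in every equilibrium.
\item[(b)] If $\tau>k$, then every affordable scheme has an equilibrium in
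which all $M$ agents of some element take their private actions.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Every agent has a free action, and no net cost is negative.

(b) Delete the sets that receive less than $C-1$, and take an equilibrium of
the remaining game. By \eqref{eq:key}, at most $k$ sets remain. They miss some
element, whose agents must take their private actions. Every agent has net
cost at most $1$, since its private action is available. Moving alone to a
deleted set would cost more than $1$, so this state is also an equilibrium of
the full game.
\end{proof}

\begin{theorem}\label{thm:csg-poa}
\textsc{CSG-PoAS} is NP-hard, and so is its version with a monetary budget.
\end{theorem}
\begin{proof}
In $H$, a state in which all agents of some element take private actions has
social cost at least $M/2>C\tau$. In every other state the sets in use form a
cover. So $\OPT=C\tau$, attained by every state that uses only the sets of a
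fixed smallest cover.

If $\tau\le k$, give $C$ to each set of a smallest cover. These are the only
free actions in the prior game, so by Lemma \ref{lem:csg}(a) no equilibrium
uses any other, and $\PoA=1$. If $\tau>k$, Lemma \ref{lem:csg}(b) gives
$\PoA>1$ for every affordable scheme.
\end{proof}

\subsection{Value of Information}\label{sec:voi}

The next two problems ask the planner to ensure that an inspection harms
nobody.

\medskip
\textsc{CIG-VoI}: Given a maintenance game, a component to be inspected and a
monetary budget, does some scheme within the budget make the Value of
Information non-negative?
\medskip

\noindent We add an unreliable backup to $G$. Learning that the backup is
broken is harmless only if the system works without it.

\begin{theorem}\label{thm:cig-voi}
\textsc{CIG-VoI} is NP-hard.
\end{theorem}
\begin{proof}
Add to $G$ an agent $0$ whose component works with probability $1/2$ and costs
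$B+2\ge C$ to repair. Use the system function $x_0\vee\phi(x)$, inspect
component $0$, and set the budget to $B$.

If $\tau\le k$, offer $C+1$ to the agents of a smallest cover. By Lemma
\ref{lem:cmg}(a), exactly they repair under every belief. The system then
surely works, so the inspection changes nobody's net cost.

If $\tau>k$, take any scheme within the budget. In a prior equilibrium agent
$0$ has net cost at most $1/2$, since it can do nothing. Now consider an
equilibrium after $x_0=0$ is revealed. By Lemma \ref{lem:cmg}(b), agent $0$
does not repair, as it would need $B+1$, and at most $k$ others do. The system
fails, and agent $0$ has net cost $1>1/2$.
\end{proof}

\textsc{CSG-VoI}: Given a cost-sharing game, an action to be inspected and a
monetary budget, does some scheme within the budget make the Value of
Information non-negative?

\begin{theorem}\label{thm:csg-voi}
\textsc{CSG-VoI} is NP-hard.
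\end{theorem}
\begin{proof}
Use $H$ with budget $B$, and inspect any private action, which reveals $Z$. If
$\tau\le k$, Lemma \ref{lem:csg}(a) for a smallest cover makes all equilibrium
net costs $0$, before and after the inspection.

If $\tau>k$, take any scheme within the budget. By Lemma \ref{lem:csg}(b),
after $Z=1$ is revealed there is an equilibrium in which some agent takes its
private action $a$, at net cost $1-\sigma_a$. In any prior equilibrium this
agent has net cost at most $1/2-\sigma_a$, since $a$ is available to it.
\end{proof}

\noindent The private costs in $H$ are correlated, as the model permits
(compare Example 3 of \cite{BPS24}). Appendix \ref{app:variants} shows that
the theorem also holds without correlation.

\subsection{Keeping the system working in every equilibrium}

\textsc{CMG-System}: Given a maintenance game and a monetary budget, does some
scheme within the budget make the system work in every equilibrium?

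\begin{theorem}\label{thm:system}
\textsc{CMG-System} is NP-hard.
\end{theorem}
\begin{proof}
Use $G$ with budget $B$. If $\tau\le k$, Lemma \ref{lem:cmg}(a) lets the
planner force the repair of a smallest cover. If $\tau>k$, Lemma
\ref{lem:cmg}(b) shows that no equilibrium repairs a cover.
\end{proof}

We end the section with two remarks.

\begin{remark}[Stronger forms]
\textsc{Vertex-Cover} is the case of \textsc{Set-Cover} in which each element
lies in exactly two sets, and it is NP-hard \cite{Kar72}. So Theorems
\ref{thm:cmg-poa} and \ref{thm:system} hold for monotone 2-CNF systems, and
Theorem \ref{thm:cig-voi} holds for monotone 3-CNF systems.
\textsc{Dominating-Set} is the case in which the sets are the closed
neighborhoods of a graph, and it is W[2]-hard with parameter $k$ \cite{DF13}.
Our budgets, $k$ and $B=2k^2+3k$, depend only on $k$. So all the problems
above are W[2]-hard when parameterized by the budget.
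\end{remark}

\begin{remark}[The earlier cost-sharing reductions]\label{rem:gap}
In the September 2024 version of \cite{BPS24}, sets and private actions cost
$1$, and a common action costs $|U|-\epsilon$ with $0<\epsilon<1$. The proofs
of Theorems 3.2 and 3.4 there assert that placing the unsubsidized agents on
the common action gives an equilibrium. This can fail. Take the NO instance
with sets $\{1,2\}$ and $\{3\}$ and $k=1$, and give subsidy $1$ to $\{1,2\}$.
Every equilibrium has net costs $(0,0,1)$ and social cost $2=\OPT$, so the
planner succeeds. Theorems \ref{thm:csg-poa} and \ref{thm:csg-voi} show that
both statements are nevertheless true.
\end{remark}

\section{Discussion}

The hardness of subsidy design does not require delicate strategic behavior.
It is present as soon as the useful actions are too expensive for one agent
and worthwhile for the population. Our instances use a large population
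together with prices well above what one agent has at stake. It would be
interesting to know which restrictions on the system function, or on the
actions open to each agent, make the planner's problem tractable.

\appendix
\section{Variants of the results in Section \ref{sec:hardness}}
\label{app:variants}

Neither variant is needed for the theorems above. The first concerns the
quantity $\widetilde{\PoA}$ of \cite{BPS24}, which divides by the social cost
of the best unsubsidized equilibrium instead of $\OPT$. This denominator does
not depend on the scheme, so Theorem \ref{thm:cmg-poa} already shows that
minimizing $\widetilde{\PoA}$ is hard. For the particular target value $1$ we
return to the unit repair costs and flat schemes of their proof. The bad
equilibrium below is also theirs.

\begin{proposition}
It is NP-hard to decide whether a maintenance game has a flat scheme $\bbS$
within a given recipient budget such that $\widetilde{\PoA}(\bbS)=1$.
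\end{proposition}
\begin{proof}
Change all repair costs in $G$ to $1$, so that $\OPT=\tau<M$, and use budget
$k$. Repairing a smallest cover is an unsubsidized equilibrium: a member who
stops saves $1$ and loses $1$, and the others have cost $0$. Hence
$\widetilde{\PoA}=\PoA$.

If $\tau\le k$, offering $2$ to each agent of a smallest cover forces them to
repair, and then nobody else does. If $\tau>k$, take any flat scheme within
the budget, and let exactly the agents offered more than $1$ repair. The
recipients contain no cover, so the system fails whatever any one of them
does, and each is best responding. Any other agent would pay $1$ to gain at
most $1$. This is an equilibrium of social cost at least $M>\OPT$.
\end{proof}

The second variant follows the plan in \cite{BPS24} of comparing two
equilibria of the same game.

\begin{proposition}
\textsc{CSG-VoI} is NP-hard even when all action costs are deterministic, and
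hence independent.
\end{proposition}
\begin{proof}
In $H$, replace the agents of each element by $6B$ pairs of agents. Replace
the private actions by two actions for each pair, open only to that pair, with
costs $2/3$ and $1$. Use budget $B$ and inspect any action. The inspection
reveals nothing, so a scheme succeeds exactly when each agent has the same net
cost in all equilibria. If $\tau\le k$, giving $C$ to each set of a smallest
cover makes all these costs $0$.

If $\tau>k$, take any scheme within the budget and delete the sets that
receive less than $C-1$. As in Lemma \ref{lem:csg}(b), every equilibrium of
the remaining game is an equilibrium of the full game, and the remaining sets
miss some element. One of that element's pairs receives at most $1/6$ on its
two actions together, and this pair now plays in isolation. If both members
take the action of cost $2/3$, each pays at most $1/3$ and would pay at least
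$5/6$ after switching. If both take the action of cost $1$, each pays between
$5/12$ and $1/2$ and would pay at least $1/2$ after switching. Combining these
two choices with any equilibrium of the other agents gives two equilibria in
which the pair has different net costs.
\end{proof}

\end{document}
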